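# Metric sub-regularity and quadratic growth in affine optimal control problems with endpoint constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Strong Metric sub-Regularity (SMsR) of the optimality mapping at a normal extremal of a control-affine problem with equality and inequality endpoint constraints. The data are twice differentiable in the state, and controls are compared in $L^1$. Suppose that the control set $U$ is a convex polytope, the coefficients of the control are continuously differentiable, and the other coefficients and their first state derivatives are continuous in time. We prove that the extremal is a local minimizer at which SMsR holds if and only if the cost has quadratic growth and a strict constraint qualification is satisfied. No switching structure is assumed; finiteness of the number of switchings is part of the conclusion. For these problems, the result removes two restrictions from a theorem of Osmolovskii and Veliov: the free end state, and the factor 2 in front of the second variation. For a general convex compact $U$ and data measurable in time, we extend their theorem, with the factor 2, to endpoint constraints. Examples show that this factor cannot in general be lowered if $U$ is not a polytope or if the data are only Lipschitz in time.

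**Key words:** optimal control, affine problems, endpoint constraints, bang-bang control, metric sub-regularity, quadratic growth

**AMS subject classifications:** 49K40, 49J53, 49K15, 49J30, 49M25

## 1 Introduction

We consider the optimal control problem

$$\min\Big\{J:=\varphi(x(0),x(T))+\int_0^T g(t,x(t),u(t))\,dt\Big\}\tag{1}$$

subject to

$$\dot x(t)=f(t,x(t),u(t)),\qquad u(t)\in U\quad\text{for a.e. }t\in[0,T],\tag{2}$$

$$\psi(x(0),x(T))\in K:=\{0\}^{k_0}\times(-\infty,0]^{k-k_0}.\tag{3}$$

Here $x(t)\in\mathbb R^n$, the set $U\subset\mathbb R^m$ is convex and compact, and $T$ is fixed. We write $\mathcal U$ for the set of measurable functions $u:[0,T]\to U$. The control enters affinely:

$$f(t,x,u)=f_0(t,x)+B(t,x)u,\qquad g(t,x,u)=g_0(t,x)+\langle g_1(t,x),u\rangle .\tag{4}$$

The conditions of Pontryagin's principle form an inclusion $0\in\mathcal F(y)$, specified in Section 2. We are interested in the following property of the *optimality mapping* $\mathcal F$ (see [12]).

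**Definition 1.1** A mapping $\mathcal F:\mathcal Y\rightrightarrows\mathcal Z$ between metric spaces is *Strongly Metrically sub-Regular* (SMsR) at $\hat y$ for $\hat z\in\mathcal F(\hat y)$ if there are $r,c>0$ such that $d_{\mathcal Y}(y,\hat y)\le c\,d_{\mathcal Z}(z,\hat z)$ whenever $z\in\mathcal F(y)$, $d_{\mathcal Y}(y,\hat y)\le r$ and $d_{\mathcal Z}(z,\hat z)\le r$.

Osmolovskii and Veliov [17] studied the problem with *free end state*, in which $\varphi=0$ and (3) reduces to $x(0)=x^0$. Let $\Sigma$ and $\Omega$ be the first and second variations of the cost at a reference control $\hat u$, normalized so that $\Sigma+\Omega$ approximates the increment of the cost. They considered the inequality

$$\Sigma(v)+\theta\,\Omega(v)\ge c_0\|v\|_1^2\qquad\text{for all }v\in\mathcal U-\hat u.\tag{5}$$

With $\theta=1$ (their Assumption (A2)) it gives quadratic growth of the cost. Their main result, [17, Theorem 3.1], derives SMsR from the stronger inequality with $\theta=2$ (their Assumption (A2')).

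Later papers treat terminal costs [18], Hölder estimates [10] and bi-metric regularity [9]; see the survey [15]. To our knowledge, in this line of work the end state is free, and Lipschitz estimates rest on variants of (5) with $\theta=2$. With endpoint constraints, SMsR is proved in [19] for problems without control constraints, under an $L^2$-coercivity condition that affine problems do not satisfy. Stability of bang-bang extremals under smooth changes of a parameter is known for finitely many regular simple or double switchings; see e.g. [14, 20]. In the converse direction, and without endpoint constraints, SMsR at a local minimizer implies quadratic growth [8, Appendix A].

A gap thus remains between $\theta=1$ and $\theta=2$. Smooth mathematical programming has no such gap. There, SMsR at a local minimizer is equivalent to the second-order sufficient condition together with the strict Mangasarian–Fromovitz condition (see [3, 7]).

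Our main result, Theorem 4.1, is the analogous equivalence for problem (1)–(3). It requires that $U$ be a polytope and that the data have some regularity in time (Assumption (B)), which is automatic for autonomous problems. Simultaneous switchings, non-commuting control fields and degenerate or non-isolated zeros of the switching function are all allowed. For general $U$ and data measurable in time, Theorem 3.1 gives a sufficient condition with $\theta=2$, of which [17, Theorem 3.1] is a special case. Section 5 shows that the factor 2 is optimal in that generality. Section 6 contains an application to the Euler scheme.

Several ingredients are borrowed. The expansion of the cost, the passage to the linearized system and the test used in Theorem 3.1(ii) follow [17]. Growth is derived from sub-regularity by a variational principle, as in [2, 8]. The oscillation argument in Proposition 4.1 is that of [5, 11]. It is known from [6, 16] that no-gap optimality conditions must account for the slope of the switching function. In Section 4 we adapt three classical devices: difference quotients, a Pohozaev-type dilation identity, and the graph parametrization of impulsive control [4].

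## 2 Preliminary analysis

**Assumption (A1).** The set $U$ is convex and compact, and $\varphi,\psi$ are of class $C^2$. The functions $f_0,B,g_0,g_1$ are twice differentiable in $x$. Together with their first and second derivatives in $x$, they are measurable in $t$, bounded on bounded sets, and continuous in $x$ uniformly on bounded sets of $(t,x)$.

We denote by $N_S$ the normal cone to a convex set $S$ (empty outside $S$), and by $\mathbb B$ the closed unit ball of $\mathbb R^k$. We set $\|x\|_{1,1}=|x(0)|+\|\dot x\|_1$. The letter $c$ stands for positive constants that may change from line to line. Put $q=(x(0),x(T))$ and

$$H(t,x,u,p)=g(t,x,u)+\langle p,f(t,x,u)\rangle,\qquad l(q,\lambda)=\varphi(q)+\langle\lambda,\psi(q)\rangle .$$

We use the spaces

$$\mathcal Y=W^{1,1}\times\mathcal U\times W^{1,1}\times\mathbb R^k,\qquad \mathcal Z=L^1\times L^1\times\mathbb R^{2n}\times L^\infty\times\mathbb R^k,$$

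with the sum metrics and with the $L^1$-metric on $\mathcal U$. For $y=(x,u,p,\lambda)$ define

$$\mathcal F(y)=\begin{pmatrix}-\dot x+f(\cdot,x,u)\\ \dot p+\nabla_xH(\cdot,x,u,p)\\ (-p(0),p(T))-\nabla_ql(q,\lambda)\\ \nabla_uH(\cdot,x,u,p)+N_{\mathcal U}(u)\\ -\psi(q)+N_K^{-1}(\lambda)\end{pmatrix}.\tag{6}$$

Here $N_{\mathcal U}(u)$ consists of the bounded measurable selections of $N_U(u(\cdot))$.

Fix $\hat y=(\hat x,\hat u,\hat p,\hat\lambda)$ with $0\in\mathcal F(\hat y)$. From now on, SMsR means SMsR at $\hat y$ for zero. A hat denotes evaluation along $\hat y$. In particular $\hat A=\hat f_x$, and $\hat\sigma=\nabla_u\hat H$ is the switching function.

The critical cone $C=C_1\times\dots\times C_k$ is defined by

- $C_j=\{0\}$ if $j\le k_0$ or $\hat\lambda_j>0$;
- $C_j=(-\infty,0]$ if $j>k_0$ and $\hat\psi_j=\hat\lambda_j=0$;
- $C_j=\mathbb R$ if $\hat\psi_j<0$.

Its polar is $C^\circ=N_C(0)$. Checking each coordinate shows that, for all sufficiently small $\chi,\mu\in\mathbb R^k$,

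$$\hat\lambda+\mu\in N_K(\hat\psi+\chi)\iff\mu\in N_C(\chi).\tag{7}$$

A *variation* is an element $w=(\alpha,v)$ of $\mathcal W:=\mathbb R^n\times(\mathcal U-\hat u)$, and $\|w\|:=|\alpha|+\|v\|_1$. For $w\in\mathbb R^n\times L^1$ let $x_w$ solve

$$\dot x_w=\hat Ax_w+\hat Bv,\qquad x_w(0)=\alpha,$$

and let $q_w=(\alpha,x_w(T))$. Define

$$Dw=\psi'(\hat q)q_w,\qquad \Sigma(w)=\int_0^T\langle\hat\sigma,v\rangle\,dt,$$

$$\Omega(w)=\tfrac12\langle\hat l_{qq}q_w,q_w\rangle+\int_0^T\Big[\tfrac12\langle\hat H_{xx}x_w,x_w\rangle+\langle\hat H_{ux}x_w,v\rangle\Big]dt .$$

Then $\Sigma\ge0$ on $\mathcal W$, $D$ is bounded, and $|\Omega'(w)w'|\le c\|w\|\|w'\|$.

For small $w\in\mathcal W$, equation (2) has a solution with control $\hat u+v$ and initial state $\hat x(0)+\alpha$. Let $J(w)$ and $\Psi(w)$ be the corresponding values of the cost and of $\psi$. We call $w$ *feasible* if $\Psi(w)\in K$. The pair $(\hat x,\hat u)$ is a *local minimizer* if $J(w)\ge J(0)$ for all small feasible $w$. It has *quadratic growth* if $J(w)\ge J(0)+c\|w\|^2$ for all such $w$.

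**Proposition 2.1** *Under (A1), as $w\to0$ in $\mathcal W$,*

$$\Psi(w)=\hat\psi+Dw+O(\|w\|^2),\tag{8}$$

$$J(w)-J(0)+\langle\hat\lambda,\Psi(w)-\hat\psi\rangle=\Sigma(w)+\Omega(w)+o(\|w\|^2).\tag{9}$$

**Proof.** Let $x$ be the trajectory determined by $w$, and let $\Delta x=x-\hat x$. Grönwall's inequality gives $\|\Delta x\|_\infty\le c\|w\|$. The difference $\Delta x-x_w$ vanishes at $0$ and solves a linear equation with forcing $O(|\Delta x|^2+|\Delta x||v|)$. Hence $\|\Delta x-x_w\|_\infty\le c\|w\|^2$, which yields (8).

Integrating $\langle\hat p,\Delta\dot x\rangle$ by parts, we find that the left-hand side of (9) equals

$$l(q,\hat\lambda)-\hat l-\langle\nabla_q\hat l,q-\hat q\rangle+\int_0^T\big[H(t,x,\hat u+v,\hat p)-\hat H-\langle\nabla_x\hat H,\Delta x\rangle\big]dt .$$

Since $H$ is affine in $u$, the integrand is

$$\langle\hat\sigma,v\rangle+\tfrac12\langle\hat H_{xx}\Delta x,\Delta x\rangle+\langle\hat H_{ux}\Delta x,v\rangle+o(|\Delta x|^2)+O(|\Delta x|^2|v|).$$

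Expanding $l$ and replacing $\Delta x$ by $x_w$ gives (9). Q.E.D.

For $s>0$ consider the convex set

$$\mathcal W_s=\{w\in\mathcal W:\ \|w\|\le s,\ \Sigma(w)\le s^2\}.$$

Our constraint qualification asks that the endpoint constraints can be moved by an amount of order $s$ with a first variation of order $s^2$. Proposition 4.2 gives a pointwise form of it.

**Assumption (Q).** There are $\gamma,s_0>0$ such that $\gamma s\mathbb B\subset D\mathcal W_s-C$ for all $s\in(0,s_0]$.

**Assumption (G$_\theta$),** where $\theta\in[1,2]$. There are $c_0,r_0>0$ such that $\Sigma(w)+\theta\Omega(w)\ge c_0\|w\|^2$ for all $w\in\mathcal W$ with $Dw\in C$ and $\|w\|\le r_0$.

Since $\Sigma\ge0$, condition (G$_\theta$) becomes stronger as $\theta$ increases. Applying (Q) to a point of $\gamma s\mathbb B$ opposite to $\mu$, we see that for $\mu\in C^\circ$ and $s\le s_0$

$$\langle\mu,Dw'\rangle\le-\gamma s|\mu|\quad\text{for some }w'\in\mathcal W_s.\tag{10}$$

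If (Q) fails, the separation theorem gives positive sequences $\gamma_i\to0$, $s_i\to0$ and unit vectors $\mu_i\in C^\circ$ such that

$$\langle\mu_i,Dw\rangle\ge-\gamma_is_i\quad\text{for all }w\in\mathcal W_{s_i}.\tag{11}$$

**Remark 2.1** In the problem with free end state we have $Dw=\alpha$ and $C=\{0\}$. Thus (Q) holds automatically, and (G$_\theta$) is the local version of (5). The mapping in [17] has no multiplier $\lambda$ and keeps $x(0)=x^0$ unperturbed. Its SMsR is equivalent to that of (6). Indeed, $\lambda=-p(0)$ up to the residual, and a perturbation of $x(0)$ is removed by adding a constant to $x$, which changes the other residuals proportionally.

**Lemma 2.1** *Let (A1) and (Q) hold. Let $w\in\mathcal W$, $\|w\|\le s\le s_0$ and $\operatorname{dist}(Dw,C)\le\kappa\gamma s$, where $0<\kappa<1$. Then there is $w^*\in\mathcal W$ such that $Dw^*\in C$, $\|w^*\|\le s$, $\|w^*-w\|\le2\kappa s$ and*

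$$\Sigma(w^*)+\theta\Omega(w^*)\le\Sigma(w)+\theta\Omega(w)+c\kappa s^2\qquad\text{for }\theta\in[1,2].$$

**Proof.** We have $Dw\in\chi+C$ with $|\chi|\le\kappa\gamma s$. By (Q) there is $w'\in\mathcal W_s$ with $Dw'\in-\frac{1-\kappa}{\kappa}\chi+C$. Set $w^*=(1-\kappa)w+\kappa w'$. Then $Dw^*\in C$, the norm bounds hold, $\Sigma(w^*)\le\Sigma(w)+\kappa s^2$, and $|\Omega(w^*)-\Omega(w)|\le c\kappa s^2$. Q.E.D.

Taking $s=\|w\|$ and $\kappa$ small, we obtain the following consequence. Under (Q) and (G$_\theta$) there are $c_1,r_1>0$ such that, for $w\in\mathcal W$,

$$\Sigma(w)+\theta\Omega(w)\ge c_1\|w\|^2\quad\text{if }\ \|w\|\le r_1\ \text{ and }\ \operatorname{dist}(Dw,C)\le r_1\|w\|.\tag{12}$$

**Proposition 2.2** *Let (A1) and (Q) hold. Then the quantities*

$$\Gamma_J=\liminf_{\substack{w\to0\\ \Psi(w)\in K}}\frac{J(w)-J(0)}{\|w\|^2},\qquad \Gamma=\liminf_{\substack{w\to0\\ Dw\in C}}\frac{\Sigma(w)+\Omega(w)}{\|w\|^2}$$

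*coincide. Here $w\in\mathcal W\setminus\{0\}$, and a lower limit over the empty set is $+\infty$. In particular, quadratic growth is equivalent to (G$_1$), and $\Gamma\ge0$ at a local minimizer.*

**Proof.** Suppose that $\Gamma_J<\infty$, and take feasible $w\to0$ realizing it. For $\chi=\Psi(w)-\hat\psi$, feasibility gives

$$-\langle\hat\lambda,\chi\rangle=\sum_{j>k_0,\ \hat\lambda_j>0}\hat\lambda_j|\chi_j|\ \ge\ c\operatorname{dist}(\chi,C).$$

By (9), the left-hand side is $O(\|w\|^2)$, and $\Sigma(w)+\Omega(w)\le J(w)-J(0)+o(\|w\|^2)$. By (8), $\operatorname{dist}(Dw,C)=O(\|w\|^2)$. Lemma 2.1 with $s=\|w\|$ and $\kappa=O(s)$ now gives $\Gamma\le\Gamma_J$.

Conversely, let $Dw\in C$, let $s=\|w\|>0$ be small, and put $\kappa=\sqrt s$. Choose $w_j^\pm\in\mathcal W_s$ with $Dw_j^\pm\in\pm\gamma se_j+C$, where $e_j$ are the coordinate vectors of $\mathbb R^k$. For $\chi$ with $\sum_j|\chi_j|\le1$ set

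$$w(\chi)=(1-\kappa)w+\kappa\sum_j(\chi_j^+w_j^++\chi_j^-w_j^-)\in\mathcal W,$$

where $\chi_j^\pm=\max\{\pm\chi_j,0\}$. Then $Dw(\chi)\in\kappa\gamma s\chi+C$.

The remainder $R(\chi)=\Psi(w(\chi))-\hat\psi-Dw(\chi)$ is continuous and is $O(s^2)$. By Brouwer's theorem, the equation $\chi=-R(\chi)/(\kappa\gamma s)$ has a solution. For this solution, $\Psi(w(\chi))-\hat\psi$ is a small element of $C$. So $w(\chi)$ is feasible, and the term with $\hat\lambda$ in (9) vanishes. Since $\|w(\chi)-w\|\le2\kappa s$ and $\Sigma(w(\chi))\le\Sigma(w)+\kappa s^2$, we get

$$J(w(\chi))-J(0)\le\Sigma(w)+\Omega(w)+o(s^2).$$

Hence $\Gamma_J\le\Gamma$. Q.E.D.

## 3 Strong metric sub-regularity for a general control set

**Theorem 3.1** *Let (A1) hold.*

*(i) If $\mathcal F$ is SMsR, then (Q) holds. If, in addition, $(\hat x,\hat u)$ is a local minimizer, then (G$_1$) holds.*

*(ii) If (Q) and (G$_2$) hold, then $\mathcal F$ is SMsR. The constants in Definition 1.1 depend only on $T$, $U$, the bounds and moduli of continuity of the data near $\hat y$, the neighborhood in (7), and the constants in (Q) and (G$_2$).*

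We first reduce SMsR to an estimate for the linearized system. Given $w=(\alpha,v)$ and $\mu\in\mathbb R^k$, put $(\ell_0,\ell_T)=\hat l_{qq}q_w+\psi'(\hat q)^\top\mu$. Let $p_{w,\mu}$ solve

$$-\dot p=\hat A^\top p+\hat H_{xx}x_w+\hat H_{ux}^\top v,\qquad p(T)=\ell_T,$$

and set

$$\beta=p_{w,\mu}(0)+\ell_0,\qquad \eta=\hat B^\top p_{w,\mu}+\hat H_{ux}x_w .$$

Differentiating $\langle p_{w,\mu},x_{w'}\rangle$ gives, for every $w'=(\alpha',v')$,

$$\Omega'(w)w'+\langle\mu,Dw'\rangle=\langle\beta,\alpha'\rangle+\int_0^T\langle\eta,v'\rangle\,dt.\tag{13}$$

For $\delta>0$, we call $(w,\mu)\in\mathcal W\times\mathbb R^k$ a *$\delta$-solution* if there are $\rho\in L^\infty$ and $\zeta\in\mathbb R^k$ such that

$$|\beta|\le\delta,\qquad \rho\in\hat\sigma+\eta+N_{\mathcal U}(\hat u+v),\qquad\|\rho\|_\infty\le\delta,\tag{14}$$

$$\mu\in N_C(Dw+\zeta),\qquad|\zeta|\le\delta.\tag{15}$$

By (13) and the sum rule for convex subdifferentials, (14) is equivalent to

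$$\Sigma(w'-w)+\Omega'(w)(w'-w)+\langle\mu,D(w'-w)\rangle\ge-\delta\|w'-w\|\quad\text{for all }w'\in\mathcal W.\tag{16}$$

Since $C$ is a cone, (15) implies

$$\mu\in C^\circ,\qquad\operatorname{dist}(Dw,C)\le\delta,\qquad|\langle\mu,Dw\rangle|\le\delta|\mu|.\tag{17}$$

**Proposition 3.1** *Under (A1), $\mathcal F$ is SMsR if and only if there are $c_*,r_*>0$ such that*

$$\|w\|+|\mu|\le c_*\delta\quad\text{for every $\delta$-solution with }\|w\|+|\mu|\le r_*.\tag{18}$$

**Proof.** Let $d=d_{\mathcal Y}(y,\hat y)$ and $(\Delta x,\Delta u,\Delta p,\Delta\lambda)=y-\hat y$. Subtract from the single-valued part of (6) its linearization at $\hat y$. In the first two components the remainder is pointwise

$$o(|\Delta x|)+O\big(|\Delta x||\Delta p|+(|\Delta x|+|\Delta p|)|\Delta u|\big).$$

In the fourth it is $O(|\Delta x|^2+|\Delta x||\Delta p|)$, and in the other two it is $o(d)$. Its norm in $\mathcal Z$ is therefore at most $\omega(d)d$, with a positive function $\omega$ tending to zero as $d\to0$.

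Assume (18), and let $z\in\mathcal F(y)$ with $d>0$ small. We may suppose that $\|z\|\le d$. Put

$$w=(\Delta x(0),\Delta u),\qquad\mu=\Delta\lambda,\qquad\delta=\|z\|+\omega(d)d.$$

Grönwall's inequality gives $\|\Delta x-x_w\|_{1,1}+\|\Delta p-p_{w,\mu}\|_{1,1}\le c\delta$. In view of (7), $(w,\mu)$ is a $c\delta$-solution. Hence $d\le c(\|w\|+|\mu|+\delta)\le c\delta$. For small $d$ this gives $d\le c\|z\|$.

Conversely, assume SMsR and let $(w,\mu)$ be a small $\delta$-solution. We may suppose that $\delta\le\|w\|+|\mu|$. For $y=\hat y+(x_w,v,p_{w,\mu},\mu)$ we have $\|w\|+|\mu|\le d\le c(\|w\|+|\mu|)$. By (7), there is $z\in\mathcal F(y)$ with $\|z\|\le3\delta+\omega(d)d$. SMsR gives $d\le c\delta$, and (18) follows. Q.E.D.

**Lemma 3.1** *Under (A1) and (Q), every $\delta$-solution with $\|w\|+2\delta/\gamma\le s_0$ satisfies $|\mu|\le c(\|w\|+\delta)$.*

**Proof.** Put $s=\|w\|+2\delta/\gamma$ and take $w'$ from (10). Insert it in (16). Using (17), $\Sigma(w)\ge0$ and $\|w'-w\|\le2s$, we obtain

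$$(\gamma s-\delta)|\mu|\le s^2+2s(c\|w\|+\delta).$$

Since $\gamma s-\delta\ge\gamma s/2$, the claim follows. Q.E.D.

We use Ekeland's principle [13] in the following form. If $\Phi$ is continuous on a closed subset of a Banach space and $\Phi(w^0)\le\inf\Phi+\delta^2$, then some $w$ with $\|w-w^0\|\le\delta$ minimizes $\Phi+\delta\|\cdot-w\|$ on that subset.

**Proof of Theorem 3.1.** (i) By Proposition 3.1, (18) holds. Suppose that (Q) fails. Take $\gamma_i<1$, $s_i$ and $\mu_i$ from (11), and consider

$$\Phi(w)=\Sigma(w)+s_i\langle\mu_i,Dw\rangle\quad\text{on }\{w\in\mathcal W:\|w\|\le s_i\}.$$

If $\Sigma(w)\le s_i^2$, then $\Phi(w)\ge-\gamma_is_i^2$. Otherwise $s_i^2w/\Sigma(w)\in\mathcal W_{s_i}$, and (11) gives $\Phi(w)\ge(1-\gamma_i)\Sigma(w)\ge0$.

Apply Ekeland's principle at $w^0=0$ with $\delta=\sqrt{\gamma_i}\,s_i$. It gives a point $w$ with $\|w\|\le\delta<s_i$ which, by convexity, minimizes $\Phi+\delta\|\cdot-w\|$ on all of $\mathcal W$. Since $\Omega'(w)$ has norm at most $c\delta$, the pair $(w,s_i\mu_i)$ satisfies (16) with $c\delta$ in place of $\delta$. It also satisfies (15) with $c\delta$ and $\zeta=-Dw$. Then (18) gives $s_i\le c\sqrt{\gamma_i}\,s_i$, which is false for large $i$. So (Q) holds.

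Now let $(\hat x,\hat u)$ be a local minimizer. Then $\Gamma\ge0$ by Proposition 2.2, and we must exclude $\Gamma=0$. In that case there are $w_i\in\mathcal W$ with $Dw_i\in C$, $0<s_i:=\|w_i\|\to0$ and $\Sigma(w_i)+\Omega(w_i)=o(s_i^2)$. Consider

$$\Phi_i(w)=\Sigma(w)+\Omega(w)+\tfrac12s_i^{-1/2}\operatorname{dist}(Dw,C)^2\quad\text{on }\{w\in\mathcal W:\|w\|\le2s_i\}.$$

If $\Phi_i(w)<0$, then $\operatorname{dist}(Dw,C)\le cs_i^{5/4}$. Lemma 2.1 and the inequality $\Gamma\ge0$ therefore give $\inf\Phi_i\ge-o(s_i^2)$.

Ekeland's principle yields $\delta_i=o(s_i)$ and $\tilde w_i$, with $\|\tilde w_i-w_i\|\le\delta_i$, minimizing $\Phi_i+\delta_i\|\cdot-\tilde w_i\|$. The norm constraint is inactive at $\tilde w_i$. Let $P_C$ be the projection onto $C$, and put

$$\zeta_i=P_CD\tilde w_i-D\tilde w_i,\qquad\mu_i=-s_i^{-1/2}\zeta_i .$$

Differentiation along segments in $\mathcal W$ gives (16) for $(\tilde w_i,\mu_i)$. Moreover, $\mu_i\in N_C(D\tilde w_i+\zeta_i)$, $|\zeta_i|\le c\delta_i$ and $\mu_i\to0$. By (18), $s_i-\delta_i\le\|\tilde w_i\|\le c\delta_i$, a contradiction.

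(ii) We verify (18). Let $(w,\mu)$ be a $\delta$-solution with $\delta\le\|w\|+|\mu|\le r_*$, where $r_*$ is small. If $\delta\ge r_1\|w\|$, Lemma 3.1 gives the estimate. Otherwise (12) applies with $\theta=2$. Taking $w'=0$ in (16), and using (17) and Lemma 3.1, we get

$$c_1\|w\|^2\le\Sigma(w)+2\Omega(w)\le\delta(\|w\|+|\mu|)\le c\delta\|w\|.$$

Thus $\|w\|\le c\delta$, and then $|\mu|\le c\delta$. The constants used here, in (12), in Lemma 3.1 and in Proposition 3.1 have the stated dependence. Q.E.D.

## 4 The case of a polyhedral control set

We now close the gap between the two parts of Theorem 3.1.

**Assumption (B).** The set $U$ is a convex polytope. The functions $B$ and $g_1$ are continuously differentiable in $(t,x)$. The functions $f_0,g_0$ and their first derivatives in $x$ are continuous in $(t,x)$.

For an autonomous problem satisfying (A1), this only requires $U$ to be a polytope.

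**Theorem 4.1** *Let (A1) and (B) hold, and let $0\in\mathcal F(\hat y)$. The following statements are equivalent:*

*(a) $(\hat x,\hat u)$ is a local minimizer and $\mathcal F$ is SMsR at $\hat y$ for zero;*

*(b) (Q) holds and $(\hat x,\hat u)$ has quadratic growth;*

*(c) (Q) and (G$_1$) hold.*

*Each of them implies that $\hat u$ coincides a.e. with a piecewise constant function whose values are vertices of $U$.*

By Remark 2.1, this has the following consequence.

**Corollary 4.1** *For the problem with free end state, under (A1) and (B), the optimality mapping is SMsR at a local minimizer if and only if the cost has quadratic growth in $L^1$. In particular, (A2') can be replaced by (A2) as a sufficient condition for SMsR in [17, Theorem 3.1].*

The proof of Theorem 4.1 is by contradiction and, unlike that of Theorem 3.1(ii), gives no explicit constants. We begin with the structure of $\hat u$.

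**Proposition 4.1** *Let (A1), (Q) and (G$_1$) hold, and let $B$ and $g_1$ be locally Lipschitz in $(t,x)$. Then $\hat u$ coincides a.e. with a function of bounded variation. If $U$ is a polytope, this function can be taken piecewise constant with values at vertices.*

**Proof.** The functions $\hat B$ and $\hat\sigma$ are Lipschitz. For small $h>0$ let

$$v_h(t)=\hat u(t+h)-\hat u(t)\ \text{ on }[0,T-h],\qquad v_h(t)=0\ \text{ elsewhere},$$

and put $w_h=(0,v_h)\in\mathcal W$. The primitive $\int_0^tv_h$ is bounded by $h\operatorname{diam}U$. Integration by parts and Grönwall's inequality give $\|x_{w_h}\|_\infty\le ch$. Hence

$$|Dw_h|\le ch,\qquad|\Omega(w_h)|\le ch(h+\|v_h\|_1).$$

The minimum condition at time $t+h$ gives $\langle\hat\sigma(t+h),v_h(t)\rangle\le0$. Therefore $\langle\hat\sigma(t),v_h(t)\rangle\le ch|v_h(t)|$, and $\Sigma(w_h)\le ch\|v_h\|_1$.

Since $\|v_h\|_1\to0$, (12) with $\theta=1$ shows that for small $h$

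$$\text{either}\quad r_1\|v_h\|_1\le ch\quad\text{or}\quad c_1\|v_h\|_1^2\le ch(h+\|v_h\|_1).$$

In both cases $\|v_h\|_1\le ch$. This estimate of the translates characterizes functions of bounded variation.

Let $U$ be a polytope, and suppose that $\hat u(t)$ is not a vertex on a set of positive measure. There are finitely many faces. So we can find $e\ne0$ and a set $E$ with $0<|e|\operatorname{meas}E\le r_1$ such that $\hat u(t)\pm e\in U$ on $E$. Then $\langle\hat\sigma,e\rangle=0$ a.e. on $E$.

The variations $w_j=(0,\mathbf 1_E\operatorname{sign}(\sin jt)\,e)$ have a constant positive norm, and $\Sigma(w_j)=0$. They converge weakly to zero, so $x_{w_j}\to0$ uniformly. Thus $Dw_j\to0$ and $\Omega(w_j)\to0$, contrary to (12).

Finally, a function of bounded variation with finitely many values has finitely many jumps. Q.E.D.

In the next two lemmas we assume (A1), (B) and statement (c). By Proposition 4.1 there is a partition $0=\tau_0<\dots<\tau_{\bar\jmath}=T$ such that $\hat u$ equals a vertex $a_j$ on $I_j=(\tau_{j-1},\tau_j)$. By (B), $\hat x$ and $\hat p$, and hence $\hat\sigma$, are of class $C^1$ on each $\bar I_j$. The matrices $\hat B$ and $\hat H_{ux}$ are continuous on $[0,T]$. Cauchy's formula for $x_w$ gives

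$$Dw=D_0\alpha+\int_0^TD_1(t)v(t)\,dt,\tag{19}$$

$$\Omega(w)=\langle Q_0\alpha,\alpha\rangle+\int_0^T\langle Q_1(t)\alpha,v(t)\rangle\,dt+\iint_{t'<t}\langle Q_2(t,t')v(t'),v(t)\rangle\,dt'dt.\tag{20}$$

Here $D_1,Q_1$ are continuous on $[0,T]$, and $Q_2$ is continuous on $[0,T]^2$. In general $Q_2(t,t)$ is not symmetric, so $\Omega$ is sensitive to the order in which nearby control variations act.

Consider a sequence of $\delta_i$-solutions $(w_i,\mu_i)$ such that

$$0<\varepsilon_i:=\|w_i\|\to0,\qquad\delta_i=o(\varepsilon_i),\qquad|\mu_i|\le c\varepsilon_i.\tag{21}$$

We usually omit the index $i$. We have

$$\|x_w\|_\infty+\|p_{w,\mu}\|_\infty+\|\eta\|_\infty\le c\varepsilon .$$

By (14), $u(t)=\hat u(t)+v(t)$ minimizes $\langle\hat\sigma(t)+\eta(t)-\rho(t),\cdot\rangle$ on $U$ for a.e. $t$. For $R>0$ put

$$E=E_i=\{t\in[0,T]:\ \min_j|t-\tau_j|\le R\varepsilon_i\}.$$

The minimum condition alone gives $\langle\hat\sigma+\eta,v\rangle\le o(\varepsilon)|v|$. The next lemma shows that, after integration over $E$, the term with $\hat\sigma$ can be doubled. This is what removes the factor 2.

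**Lemma 4.1** *For every fixed $R>0$,*

$$\limsup_{i\to\infty}\ \varepsilon^{-2}\int_E\langle2\hat\sigma+\eta,v\rangle\,dt\le0 .$$

**Proof.** It suffices to treat each one-sided window of $E$ separately, and we may pass to subsequences. Consider $[\tau,\tau+R\varepsilon]$, where $\tau=\tau_{j-1}$, and put $a=a_j$. Let $F$ be the face of $U$ on which $\langle\hat\sigma(\tau),\cdot\rangle$ is minimal. Then $a\in F$.

On the window, $\hat\sigma+\eta-\rho$ tends uniformly to $\hat\sigma(\tau)$. Since $U$ has finitely many vertices, $u(t)\in F$ a.e. on the window for large $i$. In particular, $\langle\hat\sigma(\tau),v(t)\rangle=0$ there. For $s\in[0,R]$ define

$$V_i(s)=v(\tau+\varepsilon s),\qquad Z_i(s)=\varepsilon^{-1}\big[\hat\sigma(\tau+\varepsilon s)-\hat\sigma(\tau)+\eta(\tau+\varepsilon s)\big].$$

We may assume that $V_i\to V$ weakly$^*$ in $L^\infty(0,R)$, with $V(s)\in F-a$, and that $\varepsilon^{-1}x_w(\tau)$ and $\varepsilon^{-1}p_{w,\mu}(\tau)$ converge. The equations for $x_w$ and $p_{w,\mu}$ give, uniformly in $s$,

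$$\varepsilon^{-1}[x_w(\tau+\varepsilon s)-x_w(\tau)]\to\hat B(\tau)\int_0^sV,$$

$$\varepsilon^{-1}[p_{w,\mu}(\tau+\varepsilon s)-p_{w,\mu}(\tau)]\to-\hat H_{ux}(\tau)^\top\int_0^sV .$$

Hence $Z_i$ converges uniformly to a Lipschitz function $Z$ with

$$\dot Z=\dot\sigma_++SV,\qquad S=\hat H_{ux}(\tau)\hat B(\tau)-\hat B(\tau)^\top\hat H_{ux}(\tau)^\top,$$

where $\dot\sigma_+$ is the right derivative of $\hat\sigma$ at $\tau$. The matrix $S$ is skew-symmetric.

The function $h(s)=\min_{b\in F}\langle Z(s),b-a\rangle$ is Lipschitz and non-positive. Since $\|\rho\|_\infty=o(\varepsilon)$, the minimum condition gives $\langle Z_i,V_i\rangle\le h+o(1)$ uniformly. Thus $\int_0^R\langle Z,V\rangle\le\int_0^Rh$. Since $\langle Z,V\rangle\ge h$, we conclude that $\langle Z,V\rangle=h$ a.e.

For a.e. $s$, the non-negative function $s'\mapsto\langle Z(s'),V(s)\rangle-h(s')$ therefore vanishes at $s'=s$ and is differentiable there. Consequently

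$$\dot h=\langle\dot Z,V\rangle=\langle\dot\sigma_+,V\rangle+\langle SV,V\rangle=\langle\dot\sigma_+,V\rangle\quad\text{a.e.}$$

It follows that

$$\varepsilon^{-2}\int_\tau^{\tau+R\varepsilon}\langle2\hat\sigma+\eta,v\rangle\,dt\ \to\ \int_0^R\langle Z+s\dot\sigma_+,V\rangle\,ds=\int_0^R(h+s\dot h)\,ds=Rh(R)\le0 .$$

For a window to the left of a partition point, the same argument on $[-R,0]$ gives the limit $Rh(-R)\le0$. Q.E.D.

Outside $E$ we move the variation to places where its first-order cost is negligible, preserving its order in time.

**Lemma 4.2** *There are $R>0$ and, along a subsequence, variations $\tilde w\in\mathcal W$ such that*

$$\|\tilde w\|=\varepsilon+o(\varepsilon),\qquad D\tilde w=Dw+o(\varepsilon),\qquad\Omega(\tilde w)=\Omega(w)+o(\varepsilon^2),$$

$$\Sigma(\tilde w)=\int_E\langle\hat\sigma,v\rangle\,dt+o(\varepsilon^2).$$

**Proof.** We set $\tilde w=(\alpha,\tilde v)$ with $\tilde v=v$ on $E$, and define $\tilde v$ on each $I\setminus E$ separately. Here $I=I_j$ and $a=a_j$. Derivatives at the ends of $I$ are one-sided.

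*Step 1: choice of $R$.* For a vertex $b$, the function $\sigma_b=\langle\hat\sigma,b-a\rangle$ is non-negative and of class $C^1$ on $\bar I$. Call $b$ *active* at $t$, for the index $i$, if it minimizes $\langle\hat\sigma(t)+\eta(t)-\rho(t),\cdot\rangle$ on $U$. After discarding a null set of times, $u(t)$ is a convex combination of active vertices. Each active vertex satisfies $\sigma_b(t)\le c_2\varepsilon$, where $c_2$ does not depend on $i$ or $R$.

Choose $R$ so that $R|\dot\sigma_b(\tau)|>2c_2$ for every interval $I$, every vertex $b$ and every end $\tau$ of $I$ with $\dot\sigma_b(\tau)\ne0$. We claim:

> (∗) If $t_i\in I\setminus E_i$, $t_i\to t$, and $b$ is active at $t_i$ for infinitely many $i$, then $\sigma_b(t)=\dot\sigma_b(t)=0$.

Indeed, $\sigma_b(t)=0$ by continuity. If $t\in I$, it is an interior minimum point of $\sigma_b$, so the derivative vanishes. If $t$ is an end of $I$ and $\dot\sigma_b(t)\ne0$, then for large $i$

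$$\sigma_b(t_i)\ge\tfrac12|\dot\sigma_b(t)|R\varepsilon_i>c_2\varepsilon_i,$$

so $b$ is not active.

*Step 2: parametrization by mass.* Let $m_i=\int_{I\setminus E}|v|\,dt\le\varepsilon$. If $m_i=0$ along a subsequence, we pass to it and put $\tilde v=0$ on $I\setminus E$. Otherwise we may assume $m_i>0$ for all $i$.

Let $t_i:(0,1)\to\bar I$ be the quantile function of the probability measure $m_i^{-1}\mathbf 1_{I\setminus E}|v|\,dt$. It is strictly increasing and carries Lebesgue measure to this measure. Put

$$e_i(s)=v(t_i(s))/|v(t_i(s))|,$$

which is defined for a.e. $s$. Then $\mathbf 1_{I\setminus E}v\,dt$ is the image of $m_ie_i\,ds$ under $t_i$. By Helly's theorem we may assume that $t_i$ converges pointwise to a non-decreasing function $t_\infty:(0,1)\to\bar I$. Define

$$G_i=\{s:\ \langle\hat\sigma(t_\infty(s)),e_i(s)\rangle=\langle\dot{\hat\sigma}(t_\infty(s)),e_i(s)\rangle=0\}.$$

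By (∗) and the finiteness of the set of vertices, a.e. $s$ belongs to $G_i$ for all large $i$. Hence $\operatorname{meas}G_i\to1$.

*Step 3: the new variation.* Since $U$ is a polytope, there is $r_U>0$ such that $a+e\in U$ for every $e$ in the tangent cone $T_U(a)$ with $|e|\le r_U$. Let $|I|$ be the length of $I$. Fix $\Lambda$ with $\Lambda|I|/3>\max\{R,1/r_U\}$, and for large $i$ put

$$\tilde t_i(s)=(1-\Lambda\varepsilon)\,t_\infty(s)+\Lambda\varepsilon\Big(\tau_{j-1}+\frac{1+s}{3}|I|\Big).$$

This function takes values in $I\setminus E$ and satisfies

$$\tilde t_i(s')-\tilde t_i(s)\ge\varepsilon(s'-s)/r_U\quad\text{for }s'>s.$$

So the image of the measure $m_i\mathbf 1_{G_i}e_i\,ds$ under $\tilde t_i$ has a density, which we take as $\tilde v$ on $I\setminus E$. This density lies in the convex cone $T_U(a)$, and $|\tilde v|\le m_ir_U/\varepsilon\le r_U$. Thus $\tilde w\in\mathcal W$.

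Since $\tilde t_i$ is injective, $\int_{I\setminus E}|\tilde v|\,dt=m_i\operatorname{meas}G_i$. This proves the assertion about $\|\tilde w\|$.

We have $|\tilde t_i-t_\infty|\le\Lambda|I|\varepsilon$. The definition of $G_i$ and the uniform continuity of $\dot{\hat\sigma}$ on $\bar I$ give

$$\int_{I\setminus E}\langle\hat\sigma,\tilde v\rangle\,dt=m_i\int_{G_i}\langle\hat\sigma(\tilde t_i(s)),e_i(s)\rangle\,ds=o(\varepsilon^2).$$

This proves the assertion about $\Sigma$.

*Step 4: comparison of $D$ and $\Omega$.* Let $\bar v$ be obtained from $v$ by setting it to zero on $t_i((0,1)\setminus G_i)$, for each $I$. Then $\|v-\bar v\|_1=o(\varepsilon)$.

Define $\Pi(t)=t$ on $E$, and $\Pi(t_i(s))=\tilde t_i(s)$ on each $I\setminus E$. The map $\Pi$ is defined $|v|\,dt$-a.e., is strictly increasing, and carries $\bar v\,dt$ to $\tilde v\,dt$. Since $\tilde t_i-t_i\to0$ pointwise and boundedly,

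$$\int_0^T|\Pi(t)-t|\,|v(t)|\,dt=o(\varepsilon).\tag{22}$$

Because $\Pi$ preserves order, the double integral in (20) for $\tilde v$ equals

$$\iint_{t'<t}\langle Q_2(\Pi(t),\Pi(t'))\bar v(t'),\bar v(t)\rangle\,dt'dt .$$

For every $\kappa>0$, uniform continuity gives a number $c_\kappa$ such that

$$|Q_2(\Pi(t),\Pi(t'))-Q_2(t,t')|\le\kappa+c_\kappa\big(|\Pi(t)-t|+|\Pi(t')-t'|\big).$$

By (22), the double integrals for $\tilde v$ and $v$ differ by $o(\varepsilon^2)$. The same argument applies to the terms with $Q_1$ and $D_1$, giving $o(\varepsilon^2)$ and $o(\varepsilon)$, respectively. Q.E.D.

**Proof of Theorem 4.1.** Theorem 3.1(i) gives (a)$\Rightarrow$(c), and Proposition 2.2 gives (b)$\Leftrightarrow$(c). The last assertion follows from Proposition 4.1. Since (b) includes local minimality, it remains to deduce SMsR from (c).

Suppose that (18) fails. Then there are $\delta_i$-solutions with $0<\|w_i\|+|\mu_i|\to0$ and $\delta_i=o(\|w_i\|+|\mu_i|)$. By Lemma 3.1 they satisfy (21) for large $i$. Take $R$ and $\tilde w$ from Lemma 4.2.

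Formula (13) with $w'=w$, together with (14) and (17), gives

$$2\Omega(w)=\int_0^T\langle\eta,v\rangle\,dt+o(\varepsilon^2).$$

The minimum conditions for $u$ and $\hat u$ give, for a.e. $t$,

$$\langle\eta,v\rangle\le-\langle\hat\sigma,v\rangle+\delta|v|\le\delta|v|.$$

We use the last inequality outside $E$, and Lemma 4.1 on $E$:

$$2\big[\Sigma(\tilde w)+\Omega(\tilde w)\big]=\int_E\langle2\hat\sigma+\eta,v\rangle\,dt+\int_{[0,T]\setminus E}\langle\eta,v\rangle\,dt+o(\varepsilon^2)\le o(\varepsilon^2).$$

On the other hand, $\|\tilde w\|=\varepsilon+o(\varepsilon)$ and $\operatorname{dist}(D\tilde w,C)=o(\varepsilon)$. This contradicts (12) with $\theta=1$. Hence (18) holds, and Proposition 3.1 completes the proof. Q.E.D.

In the setting of this section, (Q) can be checked pointwise. The representation (19) needs only (A1) and (B).

**Proposition 4.2** *Let (A1) and (B) hold, and let $\hat u$ equal a vertex $a_j$ on each interval $I_j$ of a finite partition. Then (Q) holds if and only if $\mu=0$ is the only element of $C^\circ$ such that $D_0^\top\mu=0$ and*

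$$\langle\mu,D_1(t)(b-a_j)\rangle\ge0$$

*for all $j$, all $t\in\bar I_j$ and all vertices $b$ with $\langle\hat\sigma(t),b-a_j\rangle=0$.*

**Proof.** Suppose that a unit vector $\mu$ has these properties. By compactness, for every $\kappa>0$ there is $c_\kappa$ such that

$$\langle\mu,D_1(t)(b-a_j)\rangle\ge-\kappa-c_\kappa\langle\hat\sigma(t),b-a_j\rangle$$

for all $j$, $t\in\bar I_j$ and vertices $b$. When $u\in U$ is written as a convex combination of vertices, those different from $a_j$ have total weight at most $c|u-a_j|$. Hence $\langle\mu,Dw\rangle\ge-c\kappa s-c_\kappa s^2$ on $\mathcal W_s$. For small $\kappa$ and $s$ this is incompatible with (10).

Conversely, suppose that (Q) fails, and let $\mu$ be a cluster point of the unit vectors in (11). Testing (11) with $(\alpha,0)$, $|\alpha|=s_i$, gives $D_0^\top\mu=0$. For $j,t,b$ as in the statement, let $v=b-a_j$ on a subinterval of $\bar I_j$ of length $c's_i$ containing $t$, and $v=0$ elsewhere. Since $\hat\sigma$ is Lipschitz, $(0,v)\in\mathcal W_{s_i}$ for a small fixed $c'>0$. Dividing (11) by $s_i$ and passing to the limit gives the required inequality. Q.E.D.

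For example, suppose that all constraints are equalities, and that $\langle\hat\sigma(t),\cdot\rangle$ has a unique minimizer except at the switching times, where the minimizers form an edge. Then (Q) is the usual rank condition: the columns of $D_0$ and the vectors $D_1(\tau_j)(a_{j+1}-a_j)$ span $\mathbb R^k$.

## 5 Sharpness of the assumptions

The examples below have $T=1$, $n=1$, $x(0)=0$, a free end state and $\hat u=0$. Thus (Q) holds. We write $\Sigma(v)$ and $\Omega(v)$ for the values at $w=(0,v)$.

Let $\varsigma:[0,1]\to\mathbb R$ be continuous and non-decreasing with $\varsigma(0)=0$, and put $P(r)=\int_0^r\varsigma$. Consider the problem

$$\min\int_0^1(\varsigma(t)-x)\,u\,dt,\qquad\dot x=u,\qquad u\in[0,1].\tag{23}$$

The switching function associated with a control $u$ is $\varsigma(t)-x(1)$. At $\hat u=0$ we have

$$\Omega(v)=-\tfrac12\|v\|_1^2,\qquad\Sigma(v)\ge P(\|v\|_1),$$

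with equality in the second relation for $v=\mathbf 1_{[0,r]}$.

**Example 5.1** Take $\varsigma(t)=3t/2$ in (23). Then (G$_1$) holds, so $\mathcal F$ is SMsR by Theorem 4.1. However, $\Sigma(v)+2\Omega(v)=-r^2/4$ for $v=\mathbf 1_{[0,r]}$. Neither [17, Theorem 3.1] nor the growth assumption of [10] applies.

**Proposition 5.1** *For every $\theta\in[1,2)$ there are problems with free end state that satisfy (A1) and (5), but in which $\hat y$ is not an isolated solution of $0\in\mathcal F(y)$. In particular, SMsR fails. Such a problem can be chosen in either of the following classes:*

*(i) $U=[0,1]$, and the data are polynomial in $(x,u)$ and Lipschitz in $t$;*

*(ii) the data are autonomous and polynomial, and $U\subset\mathbb R^2$ is convex and compact.*

**Proof.** Choose $\kappa\in(0,1)$ with $\theta(1+\kappa)^2<2$. Put $\varsigma(0)=0$ and, for $i=0,1,\dots$,

$$\varsigma(t)=\min\{\kappa^i,\ \kappa^{i+1}+\kappa^{-2}(t-\kappa^{i+1})\}\quad\text{on }[\kappa^{i+1},\kappa^i].$$

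This function is Lipschitz and non-decreasing, and $\varsigma(\kappa^i)=\kappa^i$. Also, $\varsigma(t)\ge\kappa^i$ for $t\ge(1+\kappa)\kappa^{i+1}$. Hence $\varsigma(t)\ge\bar\varsigma(t/(1+\kappa))$, where $\bar\varsigma=\kappa^i$ on $(\kappa^{i+1},\kappa^i]$.

The primitive of $\bar\varsigma$ is the piecewise linear interpolant of the convex function $r^2/(1+\kappa)$ at the points $\kappa^i$. It therefore dominates that function, and we obtain

$$P(r)\ge r^2/(1+\kappa)^2\quad\text{on }[0,1].\tag{24}$$

(i) Use this $\varsigma$ in (23). By (24), inequality (5) holds with $c_0=(1+\kappa)^{-2}-\theta/2>0$. The control $\mathbf 1_{[0,\kappa^i]}$ has the switching function $\varsigma-\kappa^i$, so it is an extremal. These extremals converge to $\hat y$ in $\mathcal Y$.

(ii) Consider

$$\min\int_0^1(u_2-xu_1)\,dt,\qquad\dot x=u_1,\qquad U=\{u:\ 0\le u_1\le1,\ P(u_1)\le u_2\le P(1)\}.$$

The switching function associated with a control is $(-x(1),1)$. For $r=\int_0^1v_1\,dt$ we have $\Omega(v)=-r^2/2$. By Jensen's inequality, $\Sigma(v)=\int_0^1v_2\,dt\ge P(r)$. So (24) gives

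$$\Sigma(v)+\theta\Omega(v)\ge\big(1-\tfrac\theta2(1+\kappa)^2\big)\Sigma(v),\qquad\|v\|_1\le r+\Sigma(v)\le c\sqrt{\Sigma(v)} .$$

Thus (5) holds. Since $P'(\kappa^i)=\kappa^i$, the constant controls $(\kappa^i,P(\kappa^i))$ are extremals, and they converge to $\hat y$. Q.E.D.

Hence the factor 2 in Theorem 3.1(ii), and in [17, Theorem 3.1], is optimal under (A1). In Theorem 4.1, polyhedrality cannot simply be dropped, and continuous differentiability in time cannot be weakened to Lipschitz continuity. We do not determine which non-polyhedral sets admit the same equivalence.

## 6 An error estimate for the Euler discretization

Let $h=T/N$ and $t_i=ih$. The optimality system of the Euler discretization of (1)–(3) is, for $i=0,\dots,N-1$,

$$x_{i+1}=x_i+hf(t_i,x_i,u_i),\qquad p_i=p_{i+1}+h\nabla_xH(t_i,x_i,u_i,p_{i+1}),$$

$$0\in\nabla_uH(t_i,x_i,u_i,p_{i+1})+N_U(u_i),$$

$$(-p_0,p_N)=\nabla_ql(x_0,x_N,\lambda),\qquad\lambda\in N_K(\psi(x_0,x_N)).$$

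To a solution we associate $y_h=(x_h,u_h,p_h,\lambda)\in\mathcal Y$. Here $x_h,p_h$ are the piecewise linear interpolants, and $u_h=u_i$ on $[t_i,t_{i+1})$.

**Corollary 6.1** *Let (A1), (B) and (Q) hold, and let $(\hat x,\hat u)$ have quadratic growth. Assume that $f_0,B,g_0,g_1$ and their first derivatives in $x$ are Lipschitz in $t$, locally uniformly in $x$. Then there are $r,c>0$ such that, for all small $h$, every discrete solution with $d_{\mathcal Y}(y_h,\hat y)\le r$ satisfies*

$$\|x_h-\hat x\|_{1,1}+\|u_h-\hat u\|_1+\|p_h-\hat p\|_{1,1}+|\lambda-\hat\lambda|\le ch .$$

**Proof.** Such solutions are uniformly bounded, so $|x_{i+1}-x_i|+|p_{i+1}-p_i|\le ch$. On $[t_i,t_{i+1})$, the values of $f$, $\nabla_xH$ and $\nabla_uH$ at $(t,x_h(t),u_i,p_h(t))$ differ by at most $ch$ from their values at $(t_i,x_i,u_i,p_{i+1})$. The endpoint conditions hold exactly. Hence $z_h\in\mathcal F(y_h)$ for some $z_h$ with $\|z_h\|\le ch$, and Theorem 4.1 applies. Q.E.D.

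The residual argument is that of [17, Theorem 5.1], and as there, the estimate concerns discrete solutions in a fixed neighborhood of $\hat y$. Compared with the sufficient conditions in [1, 17], endpoint constraints are admitted, and under (B) quadratic growth is the only second-order requirement.
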